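# Learning the Kernel Function via Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of minimizing a regularization functional over the closed convex hull of a compact set of basic kernels. Micchelli and Pontil (2005) proved that, for $m$ data examples and any continuous nonnegative loss, some optimal kernel is a convex combination of at most $m+2$ basic kernels. We give a short proof from two facts: more than $m$ vectors in $\mathbb{R}^m$ are linearly dependent, and a function with compact sublevel sets has a minimum. The proof yields the bound $m$, which is sharp. It also covers minimal norm interpolation, so that the saddle point theorem of the same authors follows by taking one derivative.

## 1. Introduction

Kernel methods learn a real-valued function on a set $\mathcal{X}$ by balancing its fit to the data against its norm in a reproducing kernel Hilbert space $\mathcal{H}_K$ (Aronszajn, 1950). Let $\mathbb{N}_m:=\{1,\dots,m\}$, let $\mathbf{x}=\{x_j:j\in\mathbb{N}_m\}$ be a set of $m\ge1$ distinct inputs, and write $I_{\mathbf{x}}(f):=(f(x_j):j\in\mathbb{N}_m)$. A nonnegative loss $Q$ on $\mathbb{R}^m$ and a parameter $\mu>0$ assign to the kernel $K$ the cost

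$$Q_\mu(K):=\inf\{Q(I_{\mathbf{x}}(f))+\mu\|f\|_K^2: f\in\mathcal{H}_K\}.\tag{1}$$

To learn the kernel from a class $\mathcal{K}$ is to solve the variational problem

$$Q_\mu(\mathcal{K}):=\inf\{Q_\mu(K):K\in\mathcal{K}\}.\tag{2}$$

Lanckriet et al. (2004) studied problems of this kind for combinations of finitely many kernel matrices. Micchelli and Pontil (2005), referred to below as MP, allowed $\mathcal{K}$ to be the closed convex hull of any compact set of positive definite basic kernels. Their main result (MP, Theorem 7) says that for continuous $Q$, convex or not, problem (2) has a solution which combines at most $m+2$ basic kernels. A separate and longer argument gives $m+1$ kernels and a saddle point characterization for interpolation and the square loss (MP, Theorems 19 and 20; see also Argyriou, Micchelli and Pontil, 2005).

The number $m+2$ counts the quantities which the original proof holds fixed while it discards kernels: the $m$ fitted values, the penalty, and the sum of the weights. Our proof holds fixed only the fitted values. For a given coefficient vector these already determine the penalty. The sum of the weights may be allowed to fall, because restoring it shrinks the coefficient vector, and this can only lower the penalty. The step which discards a kernel is classical. Combined with this rescaling, it gives a single elementary argument for all three theorems.

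In Section 2 we prove the main theorem, and in Section 3 we deduce the saddle point characterization. In Section 4 we compare the proof with earlier ones, show that $m$ kernels may be needed, and remove the hypothesis of positive definiteness. No result of MP is used.

## 2. Optimal Combination of at Most $m$ Kernels

We keep the terminology of MP. A *kernel* is a symmetric function $K$ on $\mathcal{X}\times\mathcal{X}$ whose matrix $K_{\mathbf{x}}:=(K(x_i,x_j))$ is positive semi-definite for every finite input set $\mathbf{x}$. The kernels for which all these matrices are positive definite form the class $\mathcal{A}_+(\mathcal{X})$. A set $\mathcal{G}$ of kernels is *compact* if each set $\mathcal{G}(\mathbf{x}):=\{G_{\mathbf{x}}:G\in\mathcal{G}\}$ is compact. Its closed convex hull $\overline{co\,\mathcal{G}}$ consists of the kernels $K$ such that $K_{\mathbf{x}}\in\overline{co\,\mathcal{G}(\mathbf{x})}$ for each $\mathbf{x}$. From now on $\mathbf{x}$ is the given set of inputs and $(\cdot,\cdot)$ is the inner product of $\mathbb{R}^m$.

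We begin with the usual reduction of (1) to finite dimensions. Every $f\in\mathcal{H}_K$ has the form $\sum_j c_jK(x_j,\cdot)+g$, with $g$ orthogonal to each $K(x_j,\cdot)$ and hence zero on $\mathbf{x}$. Then $I_{\mathbf{x}}(f)=K_{\mathbf{x}}c$ and $\|f\|_K^2=(c,K_{\mathbf{x}}c)+\|g\|_K^2$, so that

$$Q_\mu(K)=\inf\{F(K_{\mathbf{x}},c):c\in\mathbb{R}^m\},\qquad F(A,c):=Q(Ac)+\mu(c,Ac).\tag{3}$$

We need one lemma, which involves neither the loss nor positivity.

**Lemma 1** *Let $\mathcal{M}$ be a nonempty compact set of $m\times m$ matrices, $A\in\overline{co\,\mathcal{M}}$ and $c\in\mathbb{R}^m$. Then $Ac=sBc$ for some $s\in[0,1]$ and some convex combination $B$ of at most $m$ elements of $\mathcal{M}$.*

PROOF. The vectors $sBc$ of this form make up a compact set, so we may assume that $A\in co\,\mathcal{M}$. Write

$$Ac=\sum_{j\in\mathbb{N}_n}w_jM_jc,\qquad M_j\in\mathcal{M},\quad w_j>0,\quad \sum_{j\in\mathbb{N}_n} w_j\le1,$$

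with $n\ge0$ as small as possible. If $n>m$, the terms are linearly dependent, say $\sum_ja_jw_jM_jc=0$ with $a\neq0$. Choose the sign of $a$ so that $\sum_ja_jw_j\ge0$. Then some $a_j$ is positive, and we scale $a$ so that $\max_ja_j=1$. The weights $(1-a_j)w_j$ are nonnegative, have sum at most one and still represent $Ac$. One of them is zero, contrary to the choice of $n$.

Hence $n\le m$, and we take $s=\sum_jw_j$ and $B=s^{-1}\sum_jw_jM_j$, or any $B\in\mathcal{M}$ if $s=0$. □

The main theorem follows at once.

**Theorem 2** *Let $\mathcal{G}\subseteq\mathcal{A}_+(\mathcal{X})$ be nonempty and compact, $\mathcal{K}=\overline{co\,\mathcal{G}}$, $Q:\mathbb{R}^m\to[0,\infty]$ lower semi-continuous and $\mu>0$. Then there are a set $\mathcal{T}\subseteq\mathcal{G}$ of at most $m$ kernels and a kernel $\hat K\in co\,\mathcal{T}$ such that*

$$Q_\mu(\hat K)=Q_\mu(co\,\mathcal{T})=Q_\mu(\mathcal{K}).$$

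PROOF. By compactness there is a $\delta>0$ such that $(c,Ac)\ge\delta\|c\|^2$ for all $A\in\mathcal{G}(\mathbf{x})$ and $c\in\mathbb{R}^m$. This inequality extends to all $A$ in the closed and bounded set $\mathcal{C}:=\overline{co\,\mathcal{G}(\mathbf{x})}$. Thus $F$ has compact sublevel sets in $\mathcal{C}\times\mathbb{R}^m$, and so it has a minimizer $(A,c)$ there.

By Lemma 1, $Ac=\hat K_{\mathbf{x}}(sc)$, where $s\in[0,1]$ and $\hat K$ is a convex combination of a set $\mathcal{T}$ of at most $m$ kernels in $\mathcal{G}$. For every $K\in\mathcal{K}$, equation (3) now gives

$$Q_\mu(\hat K)\le F(\hat K_{\mathbf{x}},sc)=Q(Ac)+\mu s(c,Ac)\le F(A,c)\le Q_\mu(K).$$

Since $\hat K\in co\,\mathcal{T}\subseteq\mathcal{K}$, the result follows. □

For continuous $Q$ this is Theorem 7 of MP, with $m$ in place of $m+2$.

The theorem also applies to continuous mixtures. Let $\Omega$ be a compact Hausdorff space and let $G:\Omega\to\mathcal{A}_+(\mathcal{X})$ be such that $\omega\mapsto G(\omega)(x,t)$ is continuous for all $x,t\in\mathcal{X}$. Let $\mathcal{K}(G)$ be the set of kernels $\int_\Omega G(\omega)\,dp(\omega)$, where $p$ is a probability measure. Then $\mathcal{G}:=G(\Omega)$ is compact and

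$$co\,\mathcal{G}\subseteq\mathcal{K}(G)\subseteq\overline{co\,\mathcal{G}}.\tag{4}$$

For the second inclusion, fix any finite input set and split $\Omega$ into finitely many Borel sets on each of which the kernel matrix varies by at most $\varepsilon$. The matrix of the integral is then within $\varepsilon$ of a convex combination of basic kernel matrices. By (4), the kernel $\hat K$ is optimal in $\mathcal{K}(G)$, and it comes from a measure with at most $m$ atoms.

We end this section with the convexity of problem (2), which MP (Proposition 13) obtain from conjugate functions and a minimax theorem. It is not needed elsewhere in the paper. The change of variable below is known (see, for example, Dinuzzo, 2010, Lemma 2).

**Proposition 3** *If $Q:\mathbb{R}^m\to[0,\infty)$ is convex, then $Q_\mu$ is convex on $\mathcal{A}_+(\mathcal{X})$ and non-increasing in the positive semi-definite order.*

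PROOF. Put $v=K_{\mathbf{x}}c$ in (3). Then $Q_\mu(K)$ is the infimum over $v$ of $Q(v)+\mu(v,K_{\mathbf{x}}^{-1}v)$. Completing the square gives

$$(v,K_{\mathbf{x}}^{-1}v)=\max\{2(u,v)-(u,K_{\mathbf{x}}u):u\in\mathbb{R}^m\},$$

which is jointly convex in $(v,K)$ and non-increasing in $K$. Adding $Q(v)$ and taking the infimum over $v$ preserves both convexity and monotonicity. □

## 3. Interpolation and Square Regularization

Fix a nonzero output vector $y\in\mathbb{R}^m$. Minimal norm interpolation is the case of (1) in which $\mu=1$ and $Q$ is zero at $y$ and infinite elsewhere. This loss is lower semi-continuous, so Theorem 2 applies to it. By (3), the cost of a kernel $K\in\mathcal{A}_+(\mathcal{X})$ is

$$\rho(K):=\min\{\|f\|_K^2:I_{\mathbf{x}}(f)=y\}=(y,K_{\mathbf{x}}^{-1}y).$$

The Cauchy-Schwarz inequality for the inner product $(u,K_{\mathbf{x}}v)$ shows that

$$(c,K_{\mathbf{x}}c)\ge\frac1{\rho(K)}\quad\text{whenever }(c,y)=1,\tag{5}$$

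with equality at $c=c(K):=K_{\mathbf{x}}^{-1}y/\rho(K)$.

**Theorem 4** *Let $\mathcal{G}$ and $\mathcal{K}$ be as in Theorem 2. Then $\rho$ attains its minimum over $\mathcal{K}$ at a convex combination $\hat K=\sum_{j\in\mathbb{N}_n}\lambda_jG_j$ of $n\le m$ distinct kernels of $\mathcal{G}$, with positive weights. The vector $\hat c:=c(\hat K)$ satisfies, for all $K\in\mathcal{K}$ and all $c$ with $(c,y)=1$,*

$$(\hat c,K_{\mathbf{x}}\hat c)\le(\hat c,\hat K_{\mathbf{x}}\hat c)\le(c,\hat K_{\mathbf{x}}c),\tag{6}$$

*and, for all $j\in\mathbb{N}_n$,*

$$(\hat c,(G_j)_{\mathbf{x}}\hat c)=\max\{(\hat c,G_{\mathbf{x}}\hat c):G\in\mathcal{G}\}.\tag{7}$$

*Conversely, every $\hat K\in\mathcal{K}$ which satisfies (6) with $\hat c=c(\hat K)$ minimizes $\rho$ over $\mathcal{K}$.*

PROOF. Theorem 2 provides $\hat K$. For $K\in\mathcal{K}$ the segment from $\hat K$ to $K$ lies in $\mathcal{K}$, and therefore

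$$0\le\frac{d}{dt}\,\rho\big(\hat K+t(K-\hat K)\big)\Big|_{t=0^+}=-\rho(\hat K)^2\,\big(\hat c,(K_{\mathbf{x}}-\hat K_{\mathbf{x}})\hat c\big).$$

This is the left inequality in (6), and the right one is (5) for $\hat K$. The number $(\hat c,\hat K_{\mathbf{x}}\hat c)$ is thus an upper bound for all the numbers $(\hat c,G_{\mathbf{x}}\hat c)$. It is also an average, with positive weights, of those belonging to $G_1,\dots,G_n$. This gives (7).

For the converse, (5) and (6) imply for every $K\in\mathcal{K}$ that

$$1/\rho(K)\le(\hat c,K_{\mathbf{x}}\hat c)\le(\hat c,\hat K_{\mathbf{x}}\hat c)=1/\rho(\hat K).\qquad\square$$

For finite $\mathcal{G}$ we recover Theorem 19 of MP. In view of (4), the choice $\mathcal{G}=G(\Omega)$ gives their Theorem 20. In both cases $m$ replaces $m+1$.

Now let $Q(v)=\|y-v\|^2$, and write $S_\mu$ for the corresponding functional (1). The function $F(A,\cdot)$ is convex with gradient $2A((A+\mu I)c-y)$, so it is minimized at $c=(A+\mu I)^{-1}y$. There $y-Ac=\mu c$ and $F(A,c)=\mu(c,y)$. Consequently

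$$S_\mu(K)=\mu\,(y,(K_{\mathbf{x}}+\mu I)^{-1}y)=\mu\,\rho(K+\mu\Delta),\tag{8}$$

where $\Delta(x,t)$ is one if $x=t$ and zero otherwise. As in MP, the square loss is therefore handled by applying Theorem 4 to the kernels $G+\mu\Delta$, $G\in\mathcal{G}$.

## 4. Discussion

We now relate the proof to the literature, show that its bound is attained, and describe an extension.

### 4.1 Related Works

MP prove their Theorem 7 by first extracting nested subsequences to obtain an optimal kernel (their Lemma 2). They then lift the problem to the vectors $(K_{\mathbf{x}}c,(c,K_{\mathbf{x}}c))\in\mathbb{R}^{m+1}$ and quote the Carathéodory theorem and its consequence for closed convex hulls (their Theorem 4 and Lemma 5). Our proof has no lifting and quotes neither result. Lemma 1, proved in full, is about as long as the usual proof of the Carathéodory theorem alone, and one chain of inequalities finishes the argument.

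The larger saving concerns their Theorems 19 and 20. For these MP start again from an auxiliary minimax problem. They differentiate a maximum function (their Lemma 24), separate a convex set from a line, apply the Carathéodory theorem once more, and finally check that the resulting kernel is optimal. Argyriou, Micchelli and Pontil (2005) also use a minimax formulation, and obtain $m+1$ kernels for convex losses. In Section 3 the sparse optimal kernel is available from the outset, so none of these steps arises. Kang and Xu (2025), who quote the bound $m+2$ from MP, derive the optimality condition for the square loss by differentiating along a segment. That device, which we use for (6), comes from the equivalence theory of optimal design (Kiefer, 1974).

Removing a term by means of a linear dependence is the classical step behind the Carathéodory theorem (see Rockafellar, 1970, Section 17) and behind basic solutions of linear programs. It is applied to the lasso by Tibshirani (2013, Lemma 14) and to the group lasso by Vaiter et al. (2012, Lemma 4). The latter argument is the closest to Lemma 1. It treats finitely many groups and the square loss, and it uses the optimality conditions to check that the shortened vector is still a solution. Through the equivalence of the group lasso with multiple kernel learning (see Bach, 2008), it already gives $m$ kernels in that case. Here the factor $s\le1$ takes the place of the optimality conditions, so the loss need not be convex or smooth.

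The bound $m$ is also familiar in two neighboring settings. Minimizing $\rho$ is the $c$-optimal design problem of statistics, for which support bounds of this kind are classical (see Pukelsheim, 1993, Ch. 8). Our rescaling is an algebraic counterpart of moving along a ray in the theorem of Elfving (1952), which Dette and Holland-Letz (2009) and Sagnol (2011) extended to matrices of arbitrary rank. Boyer et al. (2019) obtain $m$ atoms for abstract convex regularizers and general data terms by analyzing the faces of level sets. To apply their theorem to (2), one would first have to construct a suitable regularizer, identify the extreme points of its level sets and prove that an extreme solution exists.

Thus we claim neither the elimination step nor the appearance of the number $m$ as new. Our contribution is the direct passage from the pair $(A,c)$ to the pair $(B,sc)$, and the proofs of the theorems of MP which result from it.

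### 4.2 Sharpness

The following example shows that no smaller bound holds, even for finitely many kernels and the square loss.

**Proposition 5** *For every $m$ there is a square loss problem with $m$ examples and $m$ positive definite basic kernels in which no convex combination of fewer than $m$ of them is optimal.*

PROOF. Take $\mathcal{X}=\mathbf{x}=\mathbb{N}_m$, $y=(1,\dots,1)$ and $G_j=I+e_je_j^{\top}$, where $e_j$ is the $j$-th coordinate vector. For $\lambda$ in the simplex, (8) gives

$$S_\mu\Big(\sum_{j\in\mathbb{N}_m}\lambda_jG_j\Big)=\sum_{j\in\mathbb{N}_m}\frac{\mu}{1+\mu+\lambda_j}.$$

This function is strictly convex and symmetric in $\lambda$, so its only minimizer is $\lambda=(1/m,\dots,1/m)$. □

### 4.3 Extensions

Strict positive definiteness entered the proof of Theorem 2 only to show that $F$ has a minimizer. A change of variable removes this hypothesis.

**Proposition 6** *Theorem 2 holds for every nonempty compact set $\mathcal{G}$ of kernels.*

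PROOF. The square root is continuous on the positive semi-definite matrices. Hence

$$H(A,u):=Q(A^{1/2}u)+\mu\|u\|^2$$

has compact sublevel sets in $\mathcal{C}\times\mathbb{R}^m$, and so it has a minimizer $(A,u)$. Projecting $u$ onto the range of $A^{1/2}$ preserves $A^{1/2}u$ and does not increase $\|u\|$, so we may assume that $u=A^{1/2}c$. Since $F(B,b)=H(B,B^{1/2}b)$ for all $B\in\mathcal{C}$ and $b\in\mathbb{R}^m$, the pair $(A,c)$ minimizes $F$. The second paragraph of the proof of Theorem 2 now applies unchanged. □

This covers compact families of linear and polynomial kernels. It also covers the full family of Gaussians $e^{-\omega\|x-t\|^2}$, $\omega\in[0,\infty]$, where $\omega=\infty$ stands for $\Delta$. That family is continuous on a compact interval, and the proof of (4) does not use definiteness. For every loss allowed in Theorem 2 there is therefore an optimal Gaussian mixture with at most $m$ atoms in $[0,\infty]$. MP treat this family for the square loss by an additional limiting argument.

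## 5. Conclusion

The fitted values produced by any mixture of basic kernels can be produced by a mixture of at most $m$ of them, with no larger penalty. Together with the existence of a minimizer, this proves the main theorem of Micchelli and Pontil under weaker hypotheses and with the best possible bound. Because the loss may take infinite values, the same theorem supplies the optimal kernel for interpolation, and its saddle point property is then a first order condition.
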